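# Linear and Separable Convex Quadratic Programming in $\tilde O(nm+m^\omega)$ Expected Real Operations per Bit, Using a Sketched Normal Equations Preconditioner

Claude

*Autonomous unpublished manuscript*

**Summary.** We study linear and separable convex quadratic programming problems with $n$ variables, simple bounds and $m$ independent equality constraints. We give a randomized primal-dual method that reduces the barrier parameter by a constant factor in $\tilde O(nm+m^\omega)$ expected operations of exact real arithmetic, where $\omega$ is a matrix multiplication exponent. Up to logarithms, this is the cost of reading a dense constraint matrix and building one preconditioner for the normal equations. To our knowledge, the best earlier bound of this form for linear programming was $\tilde O(nm+m^{2.5})$. The preconditioner is not used to solve Newton systems. Instead, it turns a long step into a monotone complementarity problem whose matrix has bounded norm and is available as a sparse matrix plus a product of two thin factors. We solve that problem, to constant accuracy in every component, with $\tilde O(n)$ coordinate operations.

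## 1 Introduction

We are concerned with linear and separable convex quadratic programming (LP and QP) problems
$$\min_x\ \Big(c^Tx+\tfrac12x^TQx\Big),\quad\text{s.t.}\quad Ax=b,\quad 0\le x\le\bar x. \tag{1.1}$$
Here $A\in\mathbb R^{m\times n}$ has full row rank, $Q\succeq0$ is diagonal, and $\bar x_j\in(0,\infty]$. The LP case is $Q=0$. We write the $\bar n$ finite bounds as $Cx+\ell\ge0$, so that $n\le\bar n\le2n$ and each row of $C$ is a signed unit vector. The optimality conditions are
$$Ax=b,\quad A^Ty+C^Tz=c+Qx,\quad w=Cx+\ell\ge0,\quad z\ge0,\quad w^Tz=0. \tag{1.2}$$

An interior point method (IPM) for (1.1) spends most of its time on normal equations with matrices $AGA^T$, where $G$ is diagonal and changes at every iteration. Bergamaschi, Gondzio, Martínez, Pearson and Pougkakiotis [1] precondition the regularized equations by discarding columns of $A$ with small weights. They bound the preconditioned spectrum independently of the barrier parameter, and they set the goal of a preconditioning strategy that is reliable on all LP and QP problems. Later work extends their construction [2], updates the preconditioner less often [3], or builds it by random sketching [4, 5]. This raises a basic question. Can the whole optimization problem be solved for little more than the cost of building such a preconditioner?

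A sparse random sketch yields a preconditioner, and solves one dense least-squares problem, in $\tilde O(nm+m^\omega)$ operations [6, 7]. The known bounds for LP, per bit of accuracy, are larger. Lee and Sidford obtain $\tilde O(\sqrt m\,(\mathrm{nnz}(A)+m^2))$ [8]. The methods of [9, 10] need about $n^\omega$ operations, plus additive terms such as $n^{2+1/18}$. A recent preprint [11] announces true matrix multiplication time; we know it only in part, and claim no priority for LP with $n=O(m)$. For $n\gg m$, van den Brand et al. obtained $\tilde O(nm+m^3)$ [12] and then $\tilde O(nm+m^{2.5})$ [13]. The last term is the cost of applying a dense $m\times m$ inverse in each of $\sqrt m$ iterations. For separable QP the available bounds include $\tilde O(nm^{(\omega+1)/2})$ [14] and $\tilde O(nm+m^6\sqrt n)$ [15].

We close the gap to least squares. Operations are counted in exact real arithmetic. Comparisons, square roots, exponentials, logarithms and uniform random draws each have unit cost.

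**Theorem 1.1.** *Let $A$ have full row rank, let $Q\succeq0$ be diagonal, and suppose that (1.2) has a solution $(x^*,y^*,z^*)$. Let $\Lambda\ge\max\{n,3\}$ be a known bound on the absolute values of the finite entries of $A,b,c,Q,\bar x,x^*,y^*$. For $0<\varepsilon<1$, a randomized algorithm returns $(x,y,z)$ with $0\le x\le\bar x$, $z\ge0$ and*
$$\|Ax-b\|_\infty\le\varepsilon,\qquad\|A^Ty+C^Tz-c-Qx\|_\infty\le\varepsilon,\qquad w^Tz\le\varepsilon .$$
*The objective value exceeds the optimum by at most $\varepsilon$. The expected number of operations is*
$$\tilde O\big((nm+m^\omega)\log(\Lambda/\varepsilon)\big).$$

The cost is nearly linear in the size of a dense input once $n\ge m^{\omega-1}$. The bound of [13] for LP requires $n\ge m^{1.5}$ for this. One may take $\omega=2.372$ [16], or any $\omega>9/4$ according to the preprint [17].

Two ideas give the result. First, we merge the columns of $A$ with random signs, where [1] discards some of them. This preconditioner, and its use to repair primal infeasibility, appear in [4]. We use the fact that a sparse sketch also controls the $1$-norm and the $\infty$-norm, which lets one preconditioner serve for an entire long step. Second, we solve the resulting subproblem by a new coordinate method. Its ingredients have precedents: exponential potentials [18], the extragradient step [19], sampling in proportion to squared entries [20, 21], and the detection of large changes by sketches over dyadic time intervals [12, 13].

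Section 2 presents the outer iteration and the preconditioner. Section 3 analyses the inner solver, and Section 4 implements it. Section 5 proves Theorem 1.1, and Section 6 concludes.

**Notation.** Subscripts denote components, and vector inequalities hold componentwise. The norm $\|\cdot\|$ is Euclidean or spectral. The constant $\omega\ge2$ is such that $m\times m$ matrices can be multiplied in $O(m^\omega)$ operations. The symbol $\tilde O$ hides powers of $\log n$.

## 2 Algorithmic Framework

### 2.1 The neighbourhood

Fix a solution $(x^*,y^*,z^*)$ of (1.2), with slack $w^*$. We call $(x,y,z,h)$ *admissible* if
$$Ax=b,\qquad A^Ty+C^Tz+Q^{1/2}h=c+Qx,$$
with no restriction on signs. The vector $h\in\mathbb R^n$ will absorb small errors in the dual equation. With $w=Cx+\ell$, define $\mathrm{gap}=w^Tz+\frac12\|h\|^2$.

An admissible point satisfies
$$(w-w^*)^T(z-z^*)=\|Q^{1/2}(x-x^*)\|^2-h^TQ^{1/2}(x-x^*),$$
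and therefore
$$\mathrm{gap}=w^Tz^*+z^Tw^*+\tfrac12\|Q^{1/2}(x-x^*)\|^2+\tfrac12\|Q^{1/2}(x-x^*)-h\|^2 . \tag{2.1}$$
Thus the gap is convex on the affine set of admissible points. The first and third terms of (2.1) add up to the objective value at $x$ minus the optimum.

The iterates will lie in the wide neighbourhood
$$\mathcal N(\mu)=\{(x,y,z,h)\text{ admissible}:\ w,z>0,\ \ w_iz_i\ge\mu\ \text{for all }i,\ \ \mathrm{gap}\le4\bar n\mu\}.$$
Given a point of $\mathcal N(\mu)$, put $\Theta=\mathrm{diag}(w_i/z_i)$, $v_i=(w_iz_i/\mu)^{1/2}\ge1$, $h_0=h/\sqrt\mu$, and
$$G=(Q+C^T\Theta^{-1}C)^{-1},\qquad B=G^{1/2}A^T,\qquad\Gamma=\Theta^{-1/2}CG^{1/2},\qquad\Sigma=(QG)^{1/2}.$$
The matrices $G$ and $\Sigma$ are diagonal, and $\Gamma^T\Gamma+\Sigma^2=I$. Each row of $\Gamma$ has one nonzero entry, of modulus at most one, and each column has at most two.

We describe other points by coordinates $(\eta,\tilde y,s,\tilde h)$:
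$$x'=x+\sqrt\mu\,G^{1/2}\eta,\qquad y'=y+\sqrt\mu\,\tilde y,\qquad z'=\sqrt\mu\,\Theta^{-1/2}s,\qquad h'=\sqrt\mu\,\tilde h .$$
The current point has coordinates $(0,0,v,h_0)$. With $a=v+\Gamma\eta$ we have $w'=\sqrt\mu\,\Theta^{1/2}a$, and so $w_i'z_i'=\mu a_is_i$. Admissibility becomes
$$B^T\eta=0,\qquad\Sigma\tilde h=\Sigma h_0+\Sigma^2\eta-\Gamma^T(s-v)-B\tilde y, \tag{2.2}$$
and (2.1) becomes
$$\mathrm{gap}'/\mu=a^Ts^*+s^Ta^*+\tfrac12\|\Sigma(\eta-\eta^*)\|^2+\tfrac12\|\Sigma(\eta-\eta^*)-\tilde h\|^2 . \tag{2.3}$$
Stars denote the coordinates of the optimal solution, for which $\tilde h^*=0$.

### 2.2 The preconditioner

We use the sparse embedding theorem of Nelson and Nguyễn [7]. There are $k=\tilde O(m)$, $\nu=\tilde O(1)$ and a random matrix $\Phi\in\mathbb R^{k\times n}$ with the following properties. It can be drawn in $\tilde O(n)$ operations, and each column has $\nu$ nonzero entries $\pm\nu^{-1/2}$. For each fixed $B\in\mathbb R^{n\times m}$, with probability at least $2/3$,
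$$\|\Phi B\tilde y\|\ge\tfrac12\|B\tilde y\|\quad\text{for all }\tilde y. \tag{2.4}$$
If $k>n$ we use $\Phi=I$ instead, so we may assume $k\le n$. In every case,
$$\|\Phi\eta\|_1\le\sqrt\nu\,\|\eta\|_1,\qquad\|\Phi^Tf\|_\infty\le\sqrt\nu\,\|f\|_\infty\qquad\text{for all }\eta,f. \tag{2.5}$$

Our preconditioner for $AGA^T=B^TB$ is $P=(\Phi B)^T(\Phi B)$. We compute $W=\Phi BP^{-1}\in\mathbb R^{k\times m}$ explicitly, in $\tilde O(nm+m^\omega)$ operations. The matrix $K=BW^T$ is kept in factored form. Under (2.4),
$$K\Phi B=B,\qquad\|K\|\le2 . \tag{2.6}$$
The norm bound holds because $\Phi K$ is an orthogonal projector.

Define affine functions of $(s,\eta,\zeta)\in\mathbb R^{\bar n}\times\mathbb R^n\times\mathbb R^k$ by
$$\begin{bmatrix}a\\e\\f\end{bmatrix}=\begin{bmatrix}v\\\Sigma h_0+\Gamma^Tv\\0\end{bmatrix}+\begin{bmatrix}0&\Gamma&0\\-\Gamma^T&\Sigma^2&-K\\0&K^T&0\end{bmatrix}\begin{bmatrix}s\\\eta\\\zeta\end{bmatrix}. \tag{2.7}$$
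Split $\eta=\eta^+-\eta^-$ and $\zeta=\zeta^+-\zeta^-$. Collect the unknowns in $\xi=(s,\eta^+,\eta^-,\zeta^+,\zeta^-)\in\mathbb R^N$, where $N\le5\bar n$, and write
$$q+J\xi=(a,e,-e,f,-f).$$
Then $J=J_0+UV^T$, where $J_0$ has $O(1)$ nonzeros in each row and column. The factors $U,V\in\mathbb R^{N\times2m}$ are assembled from copies of $\pm B$ and $\pm W$.

**Lemma 2.1.** *Assume (2.4). Then $\|J\|\le8$ and $\xi^TJ\xi=\|\Sigma\eta\|^2$. Let $\xi^*$ consist of $s^*$ and the positive and negative parts of $\eta^*$ and $\zeta^*=\Phi B\tilde y^*$, and let $\pi^*=q+J\xi^*$. Then*
$$\xi^*,\pi^*\ge0,\qquad\xi^{*T}\pi^*=0,\qquad\|\xi^*\|_1+\|\pi^*\|_1\le25\bar n\sqrt\nu .$$
*Moreover, $\|a^*\|_1+\|s^*\|_1\le4\bar n$.*

*Proof.* The matrix in (2.7) has norm at most $4$ and symmetric part $\mathrm{diag}(0,\Sigma^2,0)$. Splitting the variables at most doubles the norm. By (2.2) and (2.6), $\pi^*=(a^*,0,0,0,0)$, which gives the signs and complementarity.

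Applying (2.3) to the current point gives
$$v^T(a^*+s^*)+\tfrac12\|\Sigma\eta^*\|^2\le4\bar n .$$
The last claim follows because $v\ge1$. We also have $\|v\|^2+\frac12\|h_0\|^2\le4\bar n$. The Cauchy–Schwarz inequality now gives $\|v\|_1\le2\bar n$, $\|h_0\|_1\le3\bar n$ and $\|\Sigma\eta^*\|_1\le3\bar n$.

Neither $\Gamma^T$ nor $\Sigma$ increases the $1$-norm. Hence $\eta^*=\Gamma^T(a^*-v)+\Sigma^2\eta^*$ has $1$-norm at most $9\bar n$, and (2.2) gives $\|B\tilde y^*\|_1\le12\bar n$. By (2.5), $\|\zeta^*\|_1\le12\bar n\sqrt\nu$. ∎

### 2.3 The outer iteration

The next theorem describes the inner solver. It is proved in Sections 3 and 4.

**Theorem 2.2.** *Let $J=J_0+UV^T\in\mathbb R^{N\times N}$ be given in this form, where $U,V\in\mathbb R^{N\times d}$ and $J_0$ has $O(1)$ nonzeros in each row and column. Assume that $\|J\|\le8$ and $\xi^TJ\xi\ge0$ for all $\xi$. Let $q\in\mathbb R^N$, $\sigma\in[0,1]^N$, $0<\theta\le\frac12$ and $R\ge N\ge3$ be given. Suppose that some $\xi^*\ge0$ satisfies*
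$$\pi^*:=q+J\xi^*\ge0,\qquad\xi^{*T}\pi^*=0,\qquad\|\xi^*\|_1+\|\pi^*\|_1\le R .$$
*Then a randomized algorithm using at most $Rd\,(\theta^{-1}\log R)^{O(1)}$ operations finds, with probability at least $\frac12$, vectors $\xi$ and $\pi=q+J\xi$ such that*
$$\xi\ge-\theta,\qquad\pi\ge-\theta,\qquad\xi+\pi\ge2\sigma-\theta,\qquad\xi^T\pi\le\|\sigma\|^2+\theta R. \tag{2.8}$$

The third inequality in (2.8) will keep the outer iterates away from the boundary.

> **Algorithm LS (Long Step).** The input is a point of $\mathcal N(\mu)$. Set $\delta=10^{-3}$.
>
> 1. Draw $\Phi$, and compute $W$, $q$, $J_0$, $U$ and $V$.
> 2. Apply Theorem 2.2 with $R=25\bar n\sqrt\nu$ and $\theta=\delta/\sqrt\nu$. Take $\sigma_i=1$ on the components of $s$ and $\sigma_i=0$ elsewhere. Read off $s,\eta,\zeta,a,e,f$.
> 3. Repair the equations by setting
> $$\eta'=\eta-\Phi^Tf,\quad e'=e+\Sigma^2(\eta'-\eta),\quad s'=s+\Gamma e',\quad\tilde y=W^T\zeta,\quad\tilde h=\Sigma e'.$$
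> 4. Form the midpoint of the current point and the point with coordinates $(\eta',\tilde y,s',\tilde h)$. Return it if it lies in $\mathcal N(2\mu/3)$. If it does not, or if an earlier step broke down, go back to Step 1.

**Theorem 2.3.** *Suppose that (1.2) has a solution. From any point of $\mathcal N(\mu)$, Algorithm LS finds a point of $\mathcal N(2\mu/3)$ in $\tilde O(nm+m^\omega)$ expected operations.*

*Proof.* One attempt costs $\tilde O(nm+m^\omega)$. Both (2.4) and (2.8) hold with probability at least $1/3$. We show that the attempt then succeeds.

*Admissibility.* By (2.6), $B^T\Phi^Tf=(K\Phi B)^T\eta=B^T\eta$, so $B^T\eta'=0$. At the repaired point, the right-hand side of the second equation in (2.2) equals
$$e'-\Gamma^T\Gamma e'=\Sigma^2e'=\Sigma\tilde h .$$
The repaired point is therefore admissible, and so is the midpoint.

*Products.* From (2.8), $\|e\|_\infty\le\theta$ and $\|f\|_\infty\le\theta$. By (2.5), $\|\eta'-\eta\|_\infty\le\delta$, and hence $\|e'\|_\infty\le2\delta$. With $a'=v+\Gamma\eta'$ we obtain
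$$a'\ge-3\delta,\qquad s'\ge-3\delta,\qquad a'+s'\ge2-4\delta .$$
The slacks and multipliers at the midpoint are positive. Their products, divided by $\mu$, satisfy
$$\tfrac14(v_i+a_i')(v_i+s_i')\ge\tfrac14(1+a_i')(1+s_i')\ge\tfrac14(1-3\delta)(3-\delta)>\tfrac23 .$$

*Gap.* Let $D=\|\Sigma(\eta-\eta^*)\|$. Expanding $(\xi-\xi^*)^T(\pi-\pi^*)=D^2$ gives
$$\xi^T\pi=a^Ts^*+s^Ta^*+e^T\eta^*+f^T\zeta^*+D^2 .$$
Since $|e^T\eta^*+f^T\zeta^*|\le\theta R=25\delta\bar n$, it follows from (2.8) that
$$a^Ts^*+s^Ta^*+D^2\le(1+50\delta)\bar n .$$
The first two terms add up to at least $-4\delta\bar n$, so $D\le1.1\sqrt{\bar n}$. By (2.3), the repaired point has
$$\mathrm{gap}'/\mu\le a^Ts^*+s^Ta^*+8\delta\bar n+(D+3\delta\sqrt{\bar n})^2\le(1+65\delta)\bar n .$$
By convexity, the gap at the midpoint is at most $2.6\,\bar n\mu<4\bar n\cdot\frac23\mu$. ∎

**Remark 1.** Forming $K$, or an orthonormal basis for the range of $B$, by square block products would cost $nm^{\omega-1}$. We multiply only the $\tilde O(m)$ rows of $\Phi B$ by $P^{-1}$. After that, the inner solver never applies an $m\times m$ matrix to a vector.

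## 3 Convergence Analysis

We now work under the hypotheses of Theorem 2.2. We write $F(\xi)=q+J\xi$, and $|\xi|_J=(\xi^TJ\xi)^{1/2}$, which is a seminorm. All constants implied by $O(\cdot)$ in this section are absolute.

### 3.1 The inner iteration

The state consists of a time $t\ge0$ and a vector $X\in\mathbb R^N$. Put $Z=tq+JX$, so that $F(X/t)=Z/t$. The first three conditions in (2.8) are controlled by the potential
$$\Psi=\sum_{i=1}^N\sum_{r=1}^3\exp(-Y_{ir}),\qquad Y_{i1}=Z_i,\quad Y_{i2}=X_i,\quad Y_{i3}=X_i+Z_i-2\sigma_it .$$

The terms of $\Psi$ are evaluated only occasionally. To *refresh* an index $i$ is to store the current values $\psi_{ir}=\exp(-Y_{ir})$ for $r=1,2,3$, together with the current time $t_i=t$. From the stored values we define
$$\hat x_i=\psi_{i1}+\psi_{i3},\qquad\hat z_i=\psi_{i2}+\psi_{i3},\qquad\lambda_i=\psi_{i1}+\psi_{i2}+\psi_{i3},$$
$$\rho=F(\hat x)-\hat z,\qquad u_i=\begin{cases}-\rho_i/16&\text{if }|\rho_i|\ge1,\\0&\text{otherwise,}\end{cases}\qquad\beta=Z-\int_0^t\hat z .$$
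Integrals without a differential are taken with respect to time.

For a small absolute constant $c_0$ and a large absolute constant $c_1$, set
$$\alpha=c_0\theta,\qquad T=\frac{\ln(R/\alpha)}{\alpha},\qquad\kappa=\frac{\alpha^2}{T},\qquad\Omega=17RT,$$
$$l_{\max}=\Big\lceil\frac{c_1RT^2}{\alpha^2}\Big\rceil,\qquad L=1+\lceil\log_2l_{\max}\rceil,\qquad\gamma=\frac{\alpha}{2L}.$$

> **Algorithm CPC (Coordinate Predictor–Corrector).** Set $t=0$ and $X=0$, and refresh all indices. For $l=1,2,\dots$, perform the following step.
>
> 1. *Predictor.* Let $t$ advance, with $dX/dt=\hat x$. Each index $j$ has an independent Poisson clock of rate $u_j^2/\kappa$. Stop as soon as one of the following happens: a clock rings; some $i$ *expires*, meaning $(t-t_i)(1+\lambda_i)=\alpha$; the step has lasted $\alpha/\Omega$; or $t=T$.
> 2. *Corrector.* If clock $j$ rang, add $\kappa/u_j$ to $X_j$.
> 3. *Refresh.* Refresh the index whose clock rang, and all expired indices. For every power $2^g\ge1$ dividing $l$, also refresh each $i$ for which $\beta_i$ now differs by more than $\gamma$ from its value after step $l-2^g$.
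> 4. *Termination.* If $t=T$, return $\xi=X/T$. Otherwise, if $\sum_i\lambda_i>\Omega$ or $l=l_{\max}$, stop with failure.

Let $t_*\le T$ be the time at which the algorithm stops. Throughout every step that it executes, $\sum_i\lambda_i\le\Omega$. Since $\|q\|=\|\pi^*-J\xi^*\|\le8R$, we have
$$\|\rho\|\le10\Omega,\qquad\|\rho\|^2+\|\rho+Ju\|^2=O(N+\|u\|^2). \tag{3.1}$$

Let $M$ be the sum of the corrector jumps minus $\int u$, and put $p=\hat x+u$. Then
$$dX=p\,dt+dM,\qquad dZ=F(p)\,dt+J\,dM,\qquad d\beta=(\rho+Ju)\,dt+J\,dM. \tag{3.2}$$
When $u_j\ne0$, jumps of size $\kappa/u_j$ occur at rate $u_j^2/\kappa$. They have mean $u_j$ and variance $\kappa$ per unit time. Thus $M$ is a martingale with orthogonal components. For every bounded predictable vector process $\varphi$,
$$\mathbb E\Big(\int_0^{t_*}\varphi^TdM\Big)^2\le\kappa\,\mathbb E\int_0^{t_*}\|\varphi\|^2 . \tag{3.3}$$

A *period* of $i$ runs from one refresh of $i$ to the next, or to termination. The symbol $\Delta$ denotes the change over a period.

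**Lemma 3.1.** *If $c_0$ is small enough, then $|\Delta Y_{ir}|\le1$ over every period of $i$, for $r=1,2,3$.*

*Proof.* The length $\tau$ of the period satisfies $\tau(1+\lambda_i)\le\alpha$. The period contains at most one jump of $X_i$, and all jumps have modulus at most $16\kappa$. Hence $|\Delta X_i|=O(\alpha)$.

The steps of the period, other than its last, can be partitioned into at most $2L$ dyadic blocks. Each block was tested in Step 3 without causing a refresh of $i$. So $\beta_i$ changes by at most $2L\gamma=\alpha$ over these steps. By (3.1), it changes by at most $10\alpha+128\kappa$ in the last step. Finally, $\Delta Z_i=\tau\hat z_i+\Delta\beta_i$, so every $\Delta Y_{ir}$ is $O(\alpha)$. ∎

### 3.2 The potential inequality

**Lemma 3.2.** *There is a random variable $\mathcal E\ge0$ with $\mathbb E\,\mathcal E=O(\alpha RT)$ such that, at time $t_*$,*
$$\Psi+X^T\pi^*+Z^T\xi^*+\int_0^{t_*}\big(\|u\|^2+|p-\xi^*|_J^2\big)\le T\|\sigma\|^2+\mathcal E . \tag{3.4}$$

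*Proof.* By Lemma 3.1, a term of $\Psi$ increases over a period by at most $-\psi_{ir}\Delta Y_{ir}+\psi_{ir}(\Delta Y_{ir})^2$. Initially $\Psi=3N$. Summing over all periods gives
$$\Psi+X^T\pi^*+Z^T\xi^*\le3N-I_1+I_2+2\int\sum_i\sigma_i\psi_{i3}, \tag{3.5}$$
where
$$I_1=\int(\hat x-\xi^*)^TdZ+(\hat z-\pi^*)^TdX,\qquad I_2=\sum_i\ \sum_{\text{periods of }i}\ \sum_r\psi_{ir}(\Delta Y_{ir})^2 .$$

*The first-order term.* We have
$$(p-\hat x)^T(F(p)-\hat z)=u^T(\rho+Ju),\qquad(p-\xi^*)^T(F(p)-\pi^*)=|p-\xi^*|_J^2 .$$
Subtracting the first identity from the second, and using $\xi^{*T}\pi^*=0$, yields
$$(\hat x-\xi^*)^TF(p)+(\hat z-\pi^*)^Tp=\hat x^T\hat z-u^T(\rho+Ju)+|p-\xi^*|_J^2 .$$
Here $-u^T\rho=16\|u\|^2$ and $u^TJu\le8\|u\|^2$. By (3.2),
$$I_1\ge\int\big(\hat x^T\hat z+8\|u\|^2+|p-\xi^*|_J^2\big)-\mathcal E_1, \tag{3.6}$$
where $\mathcal E_1=\big|\int\varphi^TdM\big|$ and $\varphi=J^T(\hat x-\xi^*)+\hat z-\pi^*$. Since $\|\varphi\|\le10\Omega$ and $\kappa T=\alpha^2$, inequality (3.3) gives $\mathbb E\,\mathcal E_1\le10\alpha\Omega$.

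*The second-order term.* Consider a period of $i$, of length $\tau$. Put
$$D_1=\hat z_i,\qquad D_2=\hat x_i,\qquad D_3=\hat x_i+\hat z_i-2\sigma_i .$$
By (3.2), $\Delta Y_{ir}$ is $\tau D_r$ plus some of the four quantities
$$\int u_i,\qquad\int(\rho+Ju)_i,\qquad\Delta M_i,\qquad\Delta(JM)_i .$$
We have $|\tau D_r|\le2\alpha$. Also, because $\psi_{i3}^2\le\hat x_i\hat z_i$,
$$\sum_r\psi_{ir}|D_r|\le2\hat x_i\hat z_i+2\psi_{i3}\le3\hat x_i\hat z_i+1 .$$
Using the Cauchy–Schwarz inequality and $\lambda_i\tau\le\alpha$, we see that the period contributes to $I_2$ at most
$$10\alpha\tau(3\hat x_i\hat z_i+1)+5\alpha\int\big(u_i^2+(\rho+Ju)_i^2\big)+5\lambda_i\big((\Delta M_i)^2+(\Delta(JM)_i)^2\big).$$

Let $\mathcal E_2$ be the sum of the last terms over all indices and periods. Periods begin and end at stopping times, and $\lambda_i$ is fixed when a period begins. Each row of $J$ has norm at most $8$. Applying (3.3) period by period gives
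$$\mathbb E\,\mathcal E_2\le325\,\kappa\,\mathbb E\int\sum_i\lambda_i\le325\,\alpha^2\Omega .$$
Together with (3.1), the bound on each period shows that
$$I_2\le\int\big(30\alpha\,\hat x^T\hat z+O(\alpha)(N+\|u\|^2)\big)+\mathcal E_2 . \tag{3.7}$$

*Conclusion.* Using $\psi_{i3}^2\le\hat x_i\hat z_i$ again, we have for small $c_0$
$$2\sigma_i\psi_{i3}-(1-30\alpha)\hat x_i\hat z_i\le\frac{\sigma_i^2}{1-30\alpha}\le\sigma_i^2+60\alpha .$$
Substituting (3.6) and (3.7) into (3.5) now gives (3.4), with
$$\mathcal E=3N+O(\alpha NT)+\mathcal E_1+\mathcal E_2 .$$
The bound on $\mathbb E\,\mathcal E$ follows from $N\le R$ and $\alpha T\ge1$. ∎

### 3.3 Accuracy and work

We define the *work* of a run as the sum of four quantities:

- the number of steps;
- the number of refreshes;
- $\kappa^{-1}\int_0^{t_*}\|\rho\|^2$;
- the sum, over the dyadic blocks tested in Step 3, of $\gamma^{-2}$ times the squared norm of the change in $\beta$.

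**Theorem 3.3.** *For suitable $c_0$ and $c_1$, Algorithm CPC returns a vector satisfying (2.8) with probability at least $3/4$. Its expected work is $O(RT^2L^3/\alpha^2)$.*

*Proof.* Every $Y_{ir}$ is at least $-\ln\Psi$. Since $\ln(2R)\le T$,
$$X^T\pi^*+Z^T\xi^*\ge-R\max\{\ln\Psi,0\}\ge-\tfrac12\Psi-RT .$$
Lemma 3.2 therefore implies that, at time $t_*$,
$$\tfrac12\Psi+\int_0^{t_*}\big(\|u\|^2+|p-\xi^*|_J^2\big)\le2RT+\mathcal E . \tag{3.8}$$
In particular, $\mathbb E\int\|u\|^2=O(RT)$.

*Work.* The expected number of rings is $\kappa^{-1}\mathbb E\int\|u\|^2=O(RT^2/\alpha^2)$. There are at most $T(N+\Omega)/\alpha$ expirations, and at most $T\Omega/\alpha$ steps of maximal duration. The expected number of steps is thus $O(RT^2/\alpha^2)$, with a constant independent of $c_1$. By (3.1), the same bound holds for $\kappa^{-1}\mathbb E\int\|\rho\|^2$.

The dyadic blocks of one fixed size are disjoint, and each lasts at most $T$. By (3.1)–(3.3), the squared norms of their changes in $\beta$ have expected sum at most
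$$2T\,\mathbb E\int\|\rho+Ju\|^2+128\,\kappa NT=O(RT^2).$$
There are at most $L$ sizes. A block causes no more refreshes than its contribution to the work. This proves the work bound.

*Accuracy.* By (3.3), $\mathbb E\|M(t_*)\|^2\le\alpha^2N$. Choose $c_0$ small and $c_1$ large. Markov's inequality then shows that, with probability at least $3/4$, fewer than $l_{\max}$ steps are taken and
$$\mathcal E\le\tfrac12\theta RT,\qquad\|M(t_*)\|\le\sqrt N .$$
We work on this event.

By (3.8), $\Psi\le6RT$ at termination. By Lemma 3.1, $\sum_i\lambda_i\le\exp(1)\,\Psi<\Omega$. Neither failure condition holds, so $t_*=T$. Moreover,
$$Y_{ir}\ge-\ln(6RT)\ge-3\ln(R/\alpha)\ge-\theta T .$$
Dividing by $T$ gives the first three inequalities of (2.8).

Let $\chi^2=T^{-1}\int_0^T|p-\xi^*|_J^2$. By (3.8), $\chi^2\le3R$. Since $X=\int p+M$, convexity gives
$$|\xi-\xi^*|_J\le\chi+\sqrt8\,\|M\|/T\le\chi+3\alpha\sqrt R .$$
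Hence $|\xi-\xi^*|_J^2\le\chi^2+12\alpha R$. Dividing (3.4) by $T$, we conclude that
$$\xi^T\pi=\xi^T\pi^*+\pi^T\xi^*+|\xi-\xi^*|_J^2\le\|\sigma\|^2+\tfrac12\theta R+12\alpha R\le\|\sigma\|^2+\theta R .\qquad∎$$

**Remark 2.** The term $8\|u\|^2$ in (3.6) is used three times. It pays for the outdated weights, it bounds the number of corrector jumps, and it bounds the cost of finding the components that have moved.

## 4 Algorithms and Implementation Details

We now implement Algorithm CPC at a cost of about $d$ operations per unit of work. In this section $\hat O$ hides powers of $\log(R/\theta)$.

### 4.1 Implicit vectors

Store $X=X^0+t\hat x$ and $\int_0^t\hat z=Z^0+t\hat z$. A jump or a refresh changes only one component of each of $X^0$, $Z^0$, $\hat x$ and $\hat z$. We have
$$\rho=q+J\hat x-\hat z,\qquad\beta=\beta^0+t\rho,\qquad\beta^0=JX^0-Z^0 .$$
Keep each of $\rho$ and $\beta^0$ in the form $g_1+Ug_2$, with $g_1\in\mathbb R^N$ and $g_2\in\mathbb R^d$. An update changes $O(1)$ entries of $g_1$, and adds a multiple of one row of $V$ to $g_2$. An update therefore costs $O(d)$, and so does the evaluation of one entry of $X$, $Z$, $\rho$ or $\beta$. Expiration times are kept in a heap.

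Arrange the indices as the leaves of a binary tree of height $H=\lceil\log_2N\rceil$, and identify each node with its set $\mathcal I$ of leaves. Draw $S\in\mathbb R^{n_S\times N}$ with independent entries $\pm n_S^{-1/2}$. Let $S_{\mathcal I}$ denote the columns of $S$, and $U_{\mathcal I}$ the rows of $U$, indexed by $\mathcal I$.

At each node store $S_{\mathcal I}U_{\mathcal I}$ and $S_{\mathcal I}(g_1)_{\mathcal I}$. Summing from the leaves upwards initializes these in $O(n_SNd)$ operations. An update affects $O(H)$ nodes. For $g=g_1+Ug_2$, the *estimate* $\|S_{\mathcal I}g_{\mathcal I}\|^2$ can be evaluated in $O(n_Sd)$ operations.

For each of the at most $L$ block sizes, keep one delayed copy of these data. After a block has been tested, bring its copy up to date by replaying the intervening updates. Entries and estimates for the change in $\beta$ over a block are then available at the same cost.

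Call $S$ *faithful* to $g$ if the estimate at every node $\mathcal I$ lies within a factor $1\pm1/(4H)$ of $\|g_{\mathcal I}\|^2$. For a fixed vector and node, a relative error above $\vartheta\le\frac12$ has probability at most $2\exp(-n_S\vartheta^2/6)$, by the Johnson–Lindenstrauss bound of [22]. We can thus choose $n_S=O(H^2\log(Nl_{\max}))$ so that $S$ is faithful to any prescribed collection of $3l_{\max}$ vectors with probability at least $7/8$.

### 4.2 The two searches

*Large changes.* Suppose that $S$ is faithful to the change $g$ in $\beta$ over a block. Descend the tree, entering only nodes whose estimate exceeds $\gamma^2/2$, and test the leaves reached exactly. This returns precisely the set $\{i:|g_i|>\gamma\}$. At each depth $O(\|g\|^2/\gamma^2)$ nodes are entered. The cost is $\hat O(d(1+\|g\|^2/\gamma^2))$.

*Clocks.* Suppose that $S$ is faithful to $\rho$. Generate proposals from a Poisson process of rate $\varrho=\|S\rho\|^2/\kappa$. For each proposal, walk from the root to a leaf, choosing between children in proportion to their estimates. The probability $P_j$ of reaching leaf $j$ is computed along the way. It satisfies
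$$P_j\ge\Big(1-\frac1{2H}\Big)^H\frac{\rho_j^2}{\|\rho\|^2}\ge\frac{\rho_j^2}{2\|\rho\|^2},\qquad\text{so}\qquad\varrho P_j\ge\frac{3\rho_j^2}{8\kappa}\ge\frac{u_j^2}{\kappa}.$$
Evaluate $u_j$, and accept the proposal with probability $u_j^2/(\kappa\varrho P_j)$. The accepted proposals form independent Poisson processes with exactly the rates $u_j^2/\kappa$. Each proposal costs $\hat O(d)$, and $\varrho\le2\|\rho\|^2/\kappa$.

### 4.3 Proof of Theorem 2.2

The same matrix $S$ is used for adaptively chosen vectors, and this needs justification. Consider an auxiliary run that uses the procedures above whenever $S$ is faithful to the vector concerned. Otherwise it performs the search exactly, at no charge.

Conditional on any $S$, the successive states of this run have the law prescribed by Algorithm CPC. They are therefore independent of $S$. The run involves at most $l_{\max}$ vectors $\rho$ and at most $2l_{\max}$ changes in $\beta$. With probability at least $7/8$, $S$ is faithful to all of them, and the real run then coincides with the auxiliary one.

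By Theorem 3.3, the expected cost of the auxiliary run, including initialization and output, is
$$\hat O\big(Nd+dRT^2L^3/\alpha^2\big)=Rd\,(\theta^{-1}\log R)^{O(1)}.$$
Stop the real run if it exceeds eight times this bound, or if it meets an undefined operation. By Markov's inequality, it succeeds with probability at least $\frac34-\frac18-\frac18=\frac12$. ∎

## 5 Complexity Results

It remains to supply a starting point. We use a standard artificial problem of the kind found in [23].

*Proof of Theorem 1.1.* Let $\mu_0=4\Lambda^5$. Set $x^0_j=\bar x_j/2$ if $\bar x_j$ is finite, and $x^0_j=\Lambda$ otherwise. Put $w^0=Cx^0+\ell$ and $z^0_i=\mu_0/w^0_i$, and define
$$r_p=b-Ax^0,\qquad r_d=C^Tz^0-c-Qx^0 .$$
Then $\|r_p\|_\infty\le2\Lambda^3$. If $\bar x_j=\infty$, then $0\le(r_d)_j\le5\Lambda^4$. Otherwise the two multipliers of $x_j$ cancel, and $|(r_d)_j|\le2\Lambda^2$.

Consider the problem
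$$\min\ \big(c^Tx+\tfrac12x^TQx+\mu_0x_{n+1}\big)\quad\text{s.t.}\quad Ax+r_px_{n+1}=b,\quad r_d^Tx+x_{n+2}=r_d^Tx^0+\mu_0,$$
with $0\le x\le\bar x$ and $x_{n+1},x_{n+2}\ge0$. It has the form (1.1), and its constraint matrix has full row rank. Let $y_0$ be the multiplier of the new equation, and let $z',z''$ be the multipliers of the two new bounds. The dual equations read
$$A^Ty+r_dy_0+C^Tz+Q^{1/2}h=c+Qx,\qquad r_p^Ty+z'=\mu_0,\qquad y_0+z''=0 .$$

The point with
$$x=x^0,\quad x_{n+1}=1,\quad x_{n+2}=\mu_0,\quad y=0,\quad y_0=-1,\quad z=z^0,\quad z'=\mu_0,\quad z''=1,\quad h=0$$
is admissible. All of its complementarity products equal $\mu_0$, so it lies in $\mathcal N(\mu_0)$.

The solution $(x^*,y^*,z^*)$ extends to an optimal solution of the enlarged problem, with $x_{n+1}=y_0=z''=0$. The two remaining variables then take the values
$$\mu_0-r_p^Ty^*\ge\mu_0/2,\qquad\mu_0+r_d^T(x^0-x^*)\ge\mu_0-2\Lambda^4\ge\mu_0/2 .$$

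Let $\varepsilon'=\varepsilon^2/(8\Lambda)$. After $O(\log(\Lambda/\varepsilon))$ calls to Algorithm LS, the gap is at most $\varepsilon'$. Identity (2.1) for the enlarged problem then gives $x_{n+1},z''\le2\varepsilon'/\mu_0$. We also have $\|h\|^2\le2\varepsilon'$. Consequently,
$$\|Ax-b\|_\infty\le\varepsilon',\qquad\|A^Ty+C^Tz-c-Qx\|_\infty\le\varepsilon'+\sqrt{2\Lambda\varepsilon'}\le\varepsilon .$$
The gap bounds both $w^Tz$ and the excess of the objective over the optimum. Theorem 2.3 gives the operation count. ∎

**Remark 3.** If a point of $\mathcal N(\mu_0)$ is known for (1.1) itself, the enlargement is unnecessary. All iterates then satisfy $Ax=b$ exactly, and $O(1+\log(\bar n\mu_0/\varepsilon))$ long steps reach any gap $\varepsilon\le\bar n\mu_0$.

**Remark 4.** Suppose that the Hessian is supplied as $Q_0+EE^T$, with $Q_0\succeq0$ diagonal, $E\in\mathbb R^{n\times r}$ and $r\le n$. Add variables $x^+,x^-\ge0$ and the equations $E^Tx=x^+-x^-$. Replace $\frac12\|E^Tx\|^2$ in the objective by $\frac12\|x^+\|^2+\frac12\|x^-\|^2$. The result is an equivalent problem of the form (1.1). Applied to it, Theorem 1.1 gives $\tilde O(n(m+r)+(m+r)^\omega)$ expected operations per bit. This class includes portfolio problems with factor models, and the duals of linear support vector machines.

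## 6 Concluding Remarks

For LP and separable convex QP, we have shown that one bit of accuracy requires only a constant expected number of sketched preconditioners for the normal equations. All remaining work amounts to polylogarithmically many passes over a dense $m\times n$ array. The cost per bit does not depend on the barrier parameter, on degeneracy, or on the conditioning of $A$.

The result concerns exact real arithmetic, and we make no claim about bit complexity. The hidden constants and logarithmic factors are large, and we have not tested the method numerically. The bound also does not improve when $A$ is sparse. Whether the term $nm$ can in general be replaced by $\mathrm{nnz}(A)$ is not settled here.
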